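# A Vertex Selection Rule for Tuy's Pure Cutting Plane Method in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rule for choosing the vertices in Tuy's pure cutting plane method and analyse it in every dimension. The cuts are the ordinary ones. They are added one at a time, at feasible bases of the current polytope, and are never modified or dropped. If a polytope $P$ is not contained in a closed convex set $C$, the polytopes generated converge to $\operatorname{conv}(P\setminus\operatorname{int}C)$. When a convex function, Lipschitz near $P$, is maximized over $P$, finitely many cuts certify an $\varepsilon$-optimal solution. The stopping test is a linear feasibility problem; we do not prove that the polytope becomes empty. With the dimension and the accuracy parameters fixed, the number of cuts is polylogarithmic in the number of constraints. We apply the result to the penalized bilevel linear program.

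**Key words:** Bilevel linear programming; Concave minimization; Concavity cuts; Reverse convex programming

## 1. Introduction

The cut introduced by Tuy [13] in 1964 is a basic tool of deterministic global optimization. In integer programming it is known as the intersection cut [2]. It enters bilevel linear programming through the penalty approach of White and Anandalingam [14].

Let a leader maximize $ax+by$ over $x\ge0$, where $y$ maximizes $dy$ subject to $Ax+By\le p$, $y\ge0$. Put

$$Z=\{(x,y)\ge0:Ax+By\le p\},\qquad W=\{w\ge0:wB\ge d\},$$

$$\Theta(w,K)=\sup\{ax+by-K[w(p-Ax)-dy]:(x,y)\in Z\}.\tag{1}$$

Campêlo, Dantas and Scheimberg [4] prove that, for large $K$, it suffices to maximize the convex function $\Theta(\cdot,K)$ over $W$. They assume only:

**[A]** $W\neq\emptyset$, and $ax+by$ attains its maximum over $Z$.

They also correct the way in which Tuy's cuts are defined and tested in [14]. Here we ask whether these cuts, once well defined, are enough to solve the problem.

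The *pure* method selects a vertex, adds Tuy's cut and repeats on the smaller polytope. It is finite if the depths of the cuts stay away from zero [7, Chapter V], but nothing in the construction prevents them from vanishing. Zwart [15] gave counterexamples to two related early algorithms. For reverse convex programs, the use of these cuts goes back to Hillestad and Jacobsen [6], and Gurlitz and Jacobsen [5] give examples of nonconvergence.

The known remedies change the method. Thoai and Tuy [12] add branching. Porembski [10], who records finite convergence of the pure method as an open question, obtains it with modified cuts. Other deeper cuts appear in [8, 11]. The convergence theorems of Averkov [1] and of Bienstock, Chen and Muñoz [3] draw on richer families of cuts. We know of no rule that has been proved to work in arbitrary dimension when the only freedom is the choice of the next feasible basis.

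We give such a rule and prove two results. For a strictly feasible reverse convex constraint over a polytope, the polytopes converge to the convex hull of the feasible set (Theorem 1). For Lipschitz convex maximization over a polytope, the method certifies an $\varepsilon$-optimal solution after finitely many cuts (Theorem 2). In the second result we stop when the remaining polytope is too small to hide a better solution, which is weaker than the classical requirement that it be empty.

Section 2 shows that a cut is nearly satisfied by any point violating only one constraint of its basis. Further violated constraints are harmless if the edges leaving them are steep. Section 3 finds a vertex with steep edges. Section 4 gives the rule, which works recursively inside the hyperplane of an earlier cut and forces a deep cut to appear. Section 5 contains the convergence theorems and the bilevel application.

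## 2. Tuy's cuts

Let $P=\{w\in R^n:s_j(w)\ge0\ \forall j\}$ be a polytope. The affine functions $s_j$ are its *constraints*. Each cut, once added, is one more constraint. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. All constants in $O(\cdot)$ depend only on $n$, and logarithms are to base 2.

A *basis* $J$ is a set of $n$ constraints with independent gradients. Its *apex* $v$ is their common zero, and $J$ is *feasible* if $v\in P$. Its *edges* $\rho_j$ are given by $s_i(v+\rho_j)=\delta_{ij}$ for $i,j\in J$. Thus $w-v=\sum_{j\in J}s_j(w)\rho_j$.

Let $J$ be feasible and let $C\supseteq v+\delta\mathbb B$ be closed and convex, with $\delta>0$. The gauge $\gamma$ of $C-v$ is sublinear, and $0\le\gamma(u)\le|u|/\delta$. Tuy's cut is

$$\ell(w):=\sum_{j\in J}\gamma(\rho_j)s_j(w)\ge1.\tag{2}$$

An infinite steplength corresponds to $\gamma(\rho_j)=0$. Since $\gamma(w-v)\le\ell(w)$ on $P$, the cut removes only points of $\operatorname{int}C$. We call (2) a *$\delta$-cut*. The set $C$ may change from one cut to the next.

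**PROPOSITION 1.** *Let (2) be a $\delta$-cut, $w\in R^n$ and $j_0\in J$. Let $S$ be the sum of $|s_j(w)|\,|\rho_j|$ over the indices $j\in J\setminus\{j_0\}$ with $s_j(w)<0$. Then*

$$\ell(w)\ge-(|w-v|+2S)/\delta .$$

*Proof.* The negative terms of (2) with $j\neq j_0$ add up to at least $-S/\delta$. This settles the case $s_{j_0}(w)\ge0$. Otherwise

$$|s_{j_0}(w)|\rho_{j_0}=(v-w)+\sum_{j\ne j_0}s_j(w)\rho_j .$$

By sublinearity, $|s_{j_0}(w)|\gamma(\rho_{j_0})$ is at most $(|w-v|+S)/\delta$ plus the sum of the positive terms of (2). ∎

**EXAMPLE 1.** The term $S$ cannot be omitted. Take $s_{1,2}(w)=w_2\pm\varepsilon w_1$ and $C=\mathbb B$ in the plane. Then $\ell(w)=\sqrt{1+\varepsilon^2}\,w_2/\varepsilon$, so the cut has depth less than $\varepsilon$. The point $(0,-1)$ violates both constraints and has $\ell<-1/\varepsilon$. Two nearly parallel cuts can thus produce a third one that is almost useless. The rule must avoid such bases.

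We shall work inside faces. A *flat* $L$ of dimension $d$ is the common zero set of $n-d$ constraints with independent gradients, called its *equations*. A basis *of $L$* consists of $d$ constraints that complete the equations to a basis. The corresponding $d$ edges are parallel to $L$, and only their terms in (2) matter on $L$.

Constraints that vanish identically on $L$ are ignored there. A *centre* of $L$ is a point $o\in L$ at which all other constraints are positive. For $u$ parallel to $L$, put

$$\|u\|_o=\max_j\frac{|\nabla s_j\cdot u|}{s_j(o)},\qquad \operatorname{rad}(o)=\max\{|u|:\|u\|_o\le1\}.$$

We have $\|u\|_o\le1$ exactly when $o\pm u\in P$, so the unit ball is the Macbeath region [9] of $o$. For two centres $o$ and $z$,

$$\|u\|_o\le(1+\|z-o\|_o)\,\|u\|_z.\tag{3}$$

## 3. A starting vertex

Some constraints will be *marked*. They will be earlier cuts, far fewer than the constraints of $P$. We need a first cut whose marked edges are controlled in terms of their number alone. We also need a short chain of centres leading from that cut to a given target.

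**PROPOSITION 2.** *Let $o$ be a centre of a flat $L$ of dimension $d\ge1$. Suppose there are at most $N$ constraints, $N\ge3$. Let $M$ be a set of at most $m$ marked constraints, $m\ge2$, all positive at $o$. Then there are a feasible basis $J$ of $L$, with apex $v$, and centres $z_0,\dots,z_h=o$, with $h=O(\log N)$, such that:*

*(i) $\|v-o\|_o=O(1)$, and $s_i(o)\|\rho_i\|_o\le m^{O(1)}$ for $i\in J\cap M$;*

*(ii) $\sum_{j\in J}s_j(z_0)\|\rho_j\|_o\le1/2$;*

*(iii) $\|z_k-o\|_o=O(1)$ for all $k$, and $\|z_{k+1}-z_k\|_{z_k}\le1/100$ for $k<h$;*

*(iv) $s_i(o)\|u\|_o\le m^{O(1)}s_i(z_k)\|u\|_{z_k}$ for all $k$, all $i\in M$ and all $u$ parallel to $L$.*

*Proof.* We work in $L$, scale the constraints so that $s_j(o)=1$, and write $\|\cdot\|=\|\cdot\|_o$. The linear part $a_j$ of $s_j$ satisfies $|a_ju|\le\|u\|$. We may assume $m\le N$.

We use Auerbach's argument twice. From a finite spanning set of linear functionals, choose a basis whose determinant has maximal absolute value. By Cramer's rule, every functional of the set has absolute value at most 1 on every vector of the dual basis. Applied to all the $a_j$, this gives $d$ constraints with $\|u\|\le d\max_i|a_iu|$. Add them to $M$ and replace $m$ by $m+d$.

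For $w\in P\cap L$ and any basis $J$, feasible or not, put

$$r(w)=\min_{i\in M}s_i(w),\qquad g_J(w)=\sum_{j\in J}s_j(w)\|\rho_j\|.$$

The distance from $w$ to the apex of $J$ is at most $g_J(w)$. If $w$ is a centre, then

$$\|u\|\le g_J(w)\|u\|_w.\tag{4}$$

Let $x\in P\cap L$, and let $E$ be a set of unmarked constraints vanishing at $x$. Define

$$V=\{u:a_ju=0\ \forall j\in E\},\qquad G=\max\{\|u\|:u\in V,\ |a_iu|\le s_i(x)\ \forall i\in M\}.$$

Call $(x,E)$ a *position* if

- $\|x-o\|=O(1)$, $r(x)>0$ and $G\le m^{O(1)}r(x)$;
- there are vectors $u_j$ of norm at most $N^{O(1)}$ with $a_iu_j=\delta_{ij}$ for $i,j\in E$.

Then $G\le d(1+\|x-o\|)=O(1)$. The pair $(o,\emptyset)$ is a position.

From a position we shall construct a point $x'\in P\cap L$ and a basis $J'$, with edges of norm at most $N^{O(1)}$, such that

$$\|x'-x\|\le4dG,\qquad g_{J'}\le m^{O(1)}r\ \text{ on }[x,x'].\tag{5}$$

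Moreover, one of the following will hold. Either $x'$ is the apex of $J'$ and the marked edges have norm at most $m^{O(1)}$, or $(x',E')$ is a position for some $E'$ with $|E'|=|E|+1$. The construction is applied at most $d+1$ times, so the constants may grow at each application.

*The objective.* Apply Auerbach's argument on $V$ to the functionals $a_i/s_i(x)$, $i\in M$. It gives $I\subseteq M$ such that $J_0=E\cup I$ is a basis with $s_i(x)\|\rho_i\|\le G$ for $i\in I$. The other edges are $\rho_j=u_j-\sum_{i\in I}(a_iu_j)\rho_i$, of norm at most $N^{O(1)}$. Set

$$\zeta=\frac1{8dN^d},\quad\zeta'=\frac1{8dm^d},\quad\kappa_1=\frac{2dG}{r(x)},\quad\kappa_2=\frac{2\kappa_1}{\zeta'},\quad\Omega=\frac{1+d\kappa_2}{\zeta}.$$

Note that $\kappa_1\le\kappa_2\le m^{O(1)}$. Let $\omega_i=\|\rho_i\|$ for $i\in I$ and $\omega_j=\Omega\|\rho_j\|$ for $j\in E$. For $c\in[1,2]^{J_0}$, define

$$\Psi=\sum_{j\in J_0}c_j\omega_js_j,\qquad[u]=\sum_{j\in J_0}\omega_j|a_ju|,\qquad\pi u=\sum_{i\in I}(a_iu)\rho_i\in V.$$

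Let $\psi$ be the linear part of $\Psi$. We have $g_{J_0}\le\Psi$ on $P\cap L$, and

$$\Psi(x)\le\kappa_1r(x),\qquad\|u\|\le[u],\qquad\|u-\pi u\|\le[u]/\Omega.\tag{6}$$

For fixed $u\neq0$ and uniformly random $c$, the event $|\psi u|<\xi[u]$ has probability at most $2d\xi$. To see this, vary only the coefficient of the largest term. By a union bound we can fix $c$ so that

$$|\psi u|\ge\zeta[u]\quad\text{for every edge $u$ of every basis},\tag{7}$$

$$|\psi u|\ge\zeta'\|u\|\quad\text{on every line of $V$ defined by equations $a_iu=0$, $i\in M$}.\tag{8}$$

*A parametric program.* For $0\le t\le1$, consider

$$\min\{\Psi(w):w\in P\cap L,\ s_i(w)\ge t\,s_i(x)\ \forall i\in M\}.\tag{9}$$

The point $x$ is feasible, the optimal value is at least $t\Psi(x)$, and the solution is unique by (7). Each basis is optimal, that is, primal and dual feasible for (9), on a closed and possibly empty interval of $t$. The basis $J_0$ is optimal at $t=1$. Hence there are distinct bases $J_0,\dots,J_e$ and numbers $1=t_0\ge t_1>\dots>t_{e+1}=0$ such that $J_l$ is optimal on $[t_{l+1},t_l]$. In particular $e<N^d$.

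Consider one of these bases, with edges $\rho'_j$ and multipliers $\lambda_j=\psi\rho'_j\ge0$. The difference between $\Psi$ and the optimal value of (9) is the sum of the multipliers times the slacks. Evaluating at $x$, for some $t<1$, and then at $o$, we get

$$\sum_j\lambda_js_j(x)\le\Psi(x),\qquad\sum_j\lambda_j\le\Psi(o)+\Psi(x).\tag{10}$$

For $J_0$ these inequalities are immediate. By (7), all edges have norm at most $D:=(\Psi(o)+\Psi(x))/\zeta\le N^{O(1)}$. For marked $i$ we have $\lambda_i\le\kappa_1$, and so $[\rho'_i]\le\kappa_1/\zeta$.

Let $V_l$ be the span of the marked edges of $J_l$, so that $V_0=V$. For nonzero $u\in V_l$, (6) gives

$$\|u-\pi u\|\le d\kappa_1\|u\|/(\zeta\Omega)<\|u\|.$$

Thus $\pi$ is injective on $V_l$, and

$$\dim V_l\le\dim V.\tag{11}$$

*The first sharp pivot.* Choose $\beta=N^{-O(1)}$ so that

$$\eta:=2d^2D^2N^d\beta\le\min\{1/4,\ \zeta'/(4\Psi(o))\}.$$

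Let $l$ be the first index for which $J_{l+1}$ contains an unmarked constraint $j^*$ with $a_{j^*}u\ge\beta\|u\|$ for some nonzero $u\in V_l$. If there is none, let $l=e$. Put $J'=J_l$, $I'=J'\cap M$ and $t'=t_{l+1}$. Let $x'$ solve (9) for $t=t'$. From now on $\rho'_j$ and $\lambda_j$ refer to $J'$.

For $k<l$, project $V_k$ into $V_{k+1}$ along the unmarked edges of $J_{k+1}$. This moves a vector $u$ by at most $d\beta D\|u\|$. Composing the projections, we find that each $u\in V$ lies within $2d\beta DN^d\|u\|$ of $V_l$. The unmarked functionals of $J'$ vanish on $V_l$. Therefore

$$\Big\|u-\sum_{i\in I'}(a_iu)\rho'_i\Big\|=\Big\|\sum_{j\in J'\setminus I'}(a_ju)\rho'_j\Big\|\le\eta\|u\|\qquad(u\in V).\tag{12}$$

By (11) and (12), the functionals $a_i$, $i\in I'$, form a basis of the dual of $V$. Its dual basis $\tau_i\in V$ satisfies $\|\tau_i-\rho'_i\|\le\eta\|\tau_i\|$. Since $|\psi u|\le\Psi(o)\|u\|$, (8) gives $\lambda_i\ge\frac34\zeta'\|\tau_i\|$. Hence

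$$\max\{\|\tau_i\|,\|\rho'_i\|\}\le2\lambda_i/\zeta'\le\kappa_2\qquad(i\in I').\tag{13}$$

For an unmarked edge $\rho=\rho'_j$ we have $\pi\rho=\sum_{i\in I'}\big(a_i(\pi\rho-\rho)\big)\tau_i$. So, by (6) and (7),

$$\|\rho\|\le(1+d\kappa_2)\|\rho-\pi\rho\|\le\zeta[\rho]\le\lambda_j.\tag{14}$$

Now (10), (13) and (14) give $g_{J'}(x)\le\kappa_2r(x)$. Also $g_{J'}(x')\le t'g_{J'}(x)$ and $r(x')\ge t'r(x)$. Since $r$ is concave, $g_{J'}\le\kappa_2r$ on $[x,x']$. Furthermore,

$$\|x'-x\|\le g_{J_0}(x)+g_{J_0}(x')\le2\Psi(x)\le4dG.$$

This proves (5).

If $t'=0$, then $x'$ is the apex of $J'$, and (13) bounds the marked edges. If $t'>0$, put $E'=(J'\setminus I')\cup\{j^*\}$. These $|E|+1$ constraints vanish at $x'$, and $r(x')>0$. The new value of $G$ is at most $g_{J'}(x')\le\kappa_2r(x')$. Choose $u^*\in V_l$ with $a_{j^*}u^*=1$ and $\|u^*\|\le1/\beta$. The vectors $u^*$ and $\rho'_j-(a_{j^*}\rho'_j)u^*$, $j\in J'\setminus I'$, show that $(x',E')$ is a position.

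*The chain of centres.* Repeating the construction, we obtain a path of at most $d+1$ segments from $o$ to the apex $v$ of a feasible basis $J$ satisfying (i). On each segment, $\|x'-x\|\le m^{O(1)}r(x)$ and $r(x')\le r(x)+\|x'-x\|$. Backward induction and convexity give

$$\|w-v\|\le m^{O(1)}r(w)\quad\text{along the whole path}.$$

Let $\bar D\le N^{O(1)}$ bound the edges of all the bases $J'$ used. Stop the path at the first point $y$ with $\|y-v\|=1/(4d\bar D)$. On the part retained, $r\ge N^{-O(1)}$. Choose $\theta=N^{-O(1)}$, $\theta\le1/2$, such that $\theta\|y-o\|\le1/(4d\bar D)$ and $\theta d\bar D\le r$ on this part.

Replace each point $w$ by $z=w+\theta(o-w)$. The new path consists of centres, with all constraints between $\theta$ and $O(1)$. It still satisfies $g_{J'}(z)\le m^{O(1)}r(z)$, so (4) gives (iv) at each of its points. The image $z_0$ of $y$ has $g_J(z_0)\le d\bar D\|z_0-v\|\le1/2$, which is (ii).

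Finally, on a segment $z(\tau)=z(0)+\tau u$, $0\le\tau\le1$, of the new path,

$$\|u\|_{z(\tau)}\le\min\{O(1)/\theta,\ 1/\min(\tau,1-\tau)\}.$$

So $O(\log(1/\theta))$ subdivision points give (iii). ∎

## 4. The algorithm

Fix a bound $N\ge3$ on the number of constraints, cuts included. We define a procedure $\mathrm{CUT}(L,o,M)$ by recursion on $d=\dim L$. Its task is to remove a point near the centre $o$.

We shall show that it adds at most $T_d$ cuts, at apexes within distance $R_d=O(1)$ of $o$ in the norm $\|\cdot\|_o$. Here $T_0=1$ and $R_0=0$. Let $H=O(\log N)$ be an integer bound for $h$ in Proposition 2. For $d\ge1$, put

$$\alpha=\frac1{8T_{d-1}},\qquad\nu=\frac{\alpha}{1+2R_{d-1}},\qquad q=\lceil(1+16/\nu)^d\rceil,$$

$$T_d=1+HqT_{d-1},\qquad\phi=\frac1{20T_d},\qquad\sigma=\frac{\phi\nu}{16dq^2}.$$

Thus $T_d$ and $1/\sigma$ are at most $(\log N)^{O(1)}$. It is essential that they do not depend on the number of marked constraints.

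The constraints present when the procedure starts are *old*. The cuts added afterwards, also by recursive calls, are *new*. Given the centres of Proposition 2, let $\|\cdot\|_k$ be the norm at $z_k$ defined by the old constraints. Put

$$U_k(\varrho)=\{w\in L:\|w-z_k\|_k\le\varrho\}.$$

Let $r_k$ be the largest $\varrho\le1/4$ such that all new cuts hold on $U_k(\varrho)$, and let $r_k=0$ if there is none. A cut *hits* the index $k$ if it lowers $r_k$ by at least $\phi$.

Suppose that at most $T_d$ cuts have been added and that the largest index hit so far is $k<h$. Then $r_{k+1}\ge1/4-T_d\phi=1/5$. By Proposition 2(iii), $U_k(1/8)\subseteq U_{k+1}(1/5)$. So every new cut holds on $U_k(1/8)$, and it is violated at its own apex. On $L$ it can therefore be scaled to the form

$$f(w)=1-p_f(w-z_k)\ge0,\qquad0<\|p_f\|_k^*\le8,\tag{15}$$

where $\|\cdot\|_k^*$ is the dual norm. We call a cut with apex $v$ *deep* if $f(v)\le-\alpha$.

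**Step 0:**
If $d=0$, add the cut of the basis formed by the equations of $L$, and stop.
Otherwise find $J,z_0,\dots,z_h$ by Proposition 2 and add the cut of $J$.

**Step 1:**
Let $k$ be the largest index hit so far. If $k=h$, stop.
Otherwise let the list $\mathcal D$ consist of the last cut added.

**Step 2:**
Choose $F\in\mathcal D$ and $x\in U_k(1/4)$ such that $F(x)=0$ and $f(x)\ge\sigma$ for every other new cut $f$, in the scaling (15).

**Step 3:**
Let $M'$ consist of $M$ and all new cuts except $F$.
Run $\mathrm{CUT}(L\cap\{F=0\},x,M')$ and examine each cut it adds.
If the cut hits an index larger than $k$, interrupt the call and go to Step 1.
Otherwise, if the cut is deep, interrupt the call, put the cut in $\mathcal D$ and go to Step 2.

Each choice uses only the constraints already present.

**PROPOSITION 3.** *There are numbers $R_d=O(1)$ and $\Gamma_d(m)\le(m\log N)^{O(1)}$ with the following property. Let $o$ be a centre of a flat $L$ of dimension $d$, and let $M$ be a set of at most $m$ constraints positive at $o$, $m\ge2$. Suppose that there are at most $N-T_d$ constraints, that $\Gamma_d(m)\operatorname{rad}(o)\le\delta$, and that each basis selected yields a $\delta$-cut. Then $\mathrm{CUT}(L,o,M)$ is well defined and adds at most $T_d$ cuts. In the norm $\|\cdot\|_o$ of the old constraints:*

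*(a) every basis selected is a feasible basis of $L$, and its apex $v$ satisfies $\|v-o\|_o\le R_d$;*

*(b) $s_i(o)\|\rho_i\|_o\le\Gamma_d(m)$ for every $i\in M$ in such a basis;*

*(c) some new cut is violated at a point $w\in L$ with $\|w-o\|_o\le1/4$.*

*Proof.* The case $d=0$ is clear. Let $d\ge1$. We argue for the first $T_d$ cuts, and show that the procedure stops within that number.

Taking $\Gamma_d(m)\ge1$, Proposition 2(ii) gives $\ell(z_0)\le1/2$ for the first cut. It therefore hits the index 0, and Step 1 is well defined. If the index $h$ is hit, then (c) holds.

Call *stage $k$* the period that starts when Step 1 selects $k<h$. We prove by induction on the calls of this stage that:

- Step 2 can be performed;
- every call is interrupted;
- every cut of a call, except the one that interrupts it, holds on $U_k(3/4)$.

*Comparison of norms.* Suppose $x$ has been chosen. It is a centre of $L\cap\{F=0\}$, and all members of $M'$ are positive there. Let $\|\cdot\|_x$ be the norm used by the call. The old constraints satisfy $\frac34s_j(z_k)\le s_j(x)\le\frac54s_j(z_k)$. Together with (3), this gives

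$$\|u\|_k\le\tfrac54\|u\|_x,\qquad\|u\|_o\le O(1)\|u\|_k.\tag{16}$$

Write $\Gamma'=\Gamma_{d-1}(m+T_d)$. By (16), the hypothesis $\Gamma'\operatorname{rad}(x)\le\delta$ of the call holds when $\Gamma_d(m)$ exceeds a constant multiple of $\Gamma'$. Every apex of the call then satisfies

$$\|v-z_k\|_k\le1+2R_{d-1}.\tag{17}$$

*The list is short.* Let $f$ precede $f'$ in $\mathcal D$. At the apex of $f'$ we have $f\ge0$ and $f'\le-\alpha$. By (17), $\|p_f-p_{f'}\|_k^*\ge\nu$. These functionals lie in a ball of radius 8, so comparing volumes gives $|\mathcal D|\le q$.

*Step 2 can be performed.* Let $f_0$ be the cut that opened the stage, and let $\varrho\in[1/5,1/4]$ be the value of $r_k$ just before it. Since $f_0$ hit $k$, there is $u_0$ with $p_{f_0}u_0=1$ and $\|u_0\|_k\le\varrho-\phi$. Every $u$ in the ball of radius $\phi/4$ about $(1+2\phi)u_0$ satisfies

$$\|u\|_k\le\varrho-\phi/4,\qquad p_{f_0}u\ge1.$$

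On a uniformly random point of a $d$-dimensional norm ball of radius $b$, a functional of dual norm $\lambda$ has density at most $d/(2b\lambda)$. Indeed, the central section is the largest one, and the ball contains a double cone over it. For distinct $f,f'\in\mathcal D$, the event $|(p_f-p_{f'})u|<2\sigma$ thus has probability at most $8d\sigma/(\phi\nu)=1/(2q^2)$. Fix $u$ avoiding all these events.

Let $F$ maximize $p_fu$ over $\mathcal D$. Then $1\le p_Fu\le2$. Put $x=z_k+u/(p_Fu)$. We have $F(x)=0$, and the other members of $\mathcal D$ are at least $\sigma$ at $x$. The cuts preceding $f_0$ hold on $U_k(\varrho)$, so they are at least $\phi/(4\varrho)\ge\sigma$ at $x$. The remaining cuts of the stage hold on $U_k(3/4)$, so they are at least $2/3$ at $x$.

*The call is interrupted.* We claim that, if the first $j$ cuts of the call do not interrupt it, they all hold on $U_k(1-2j\alpha)$. Assume this for $j$, and suppose that the next cut does not interrupt the call either. Let $v$ be its apex and let $w\in U_k(1-2j\alpha)$.

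The old constraints and the previous cuts of the call hold at $w$. So a basis constraint violated at $w$ is either $F$ or a new cut $f\in M'$. In the latter case $|f(w)|\le9$ by (15), and $f(x)\ge\sigma$. By (b) for the call, its edge $\rho_f$ satisfies

$$|f(w)|\,\|\rho_f\|_x\le9\Gamma'/\sigma .$$

Apply Proposition 1 with $F$ as the exceptional constraint. By (16) and (17),

$$|w-v|+2S\le O(1)(1+\Gamma'/\sigma)\operatorname{rad}(o)\le\delta,$$

provided $\Gamma_d(m)$ exceeds a constant multiple of $1+\Gamma'/\sigma$. Hence $\ell(w)\ge-1$.

In the scaling (15) the cut is $\tau(\ell-1)$. Here $0<\tau<\alpha$, because $\ell(v)=0$ and the cut is not deep. So it equals 1 at $z_k$ and is at least $-2\alpha$ on $U_k(1-2j\alpha)$. It is then nonnegative on $U_k(1-2(j+1)\alpha)$, which proves the claim.

The call has at most $T_{d-1}$ cuts, and $1-2T_{d-1}\alpha=3/4$. Hence the cuts that do not interrupt it hold on $U_k(3/4)$. On the other hand, by (c) and (16), a complete call contains a cut violated somewhere in $U_k(9/16)$. So the call is interrupted.

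*The bounds.* There are at most $H$ stages, each with at most $q$ calls. This gives at most $1+HqT_{d-1}=T_d$ cuts. It also shows that each call starts with at most $N-T_{d-1}$ constraints.

For the first cut, (a) and (b) follow from Proposition 2(i). For the others, (a) follows from (16), (17) and Proposition 2(iii). Finally, if $i\in M$ belongs to a basis selected by a call, Proposition 2(iv) gives

$$s_i(o)\|\rho_i\|_o\le m^{O(1)}s_i(z_k)\|\rho_i\|_k\le m^{O(1)}s_i(x)\|\rho_i\|_x\le m^{O(1)}\Gamma'.$$

All the requirements on $\Gamma_d(m)$ are met by a number of size $(m\log N)^{O(1)}$. ∎

## 5. Convergence

We first turn Proposition 3 into a decrease of volume. Volumes are taken in the affine hull of the polytope.

**PROPOSITION 4.** *Let $P$ have dimension $d\ge1$, diameter at most $\Delta$ and at most $N-T_n$ constraints. Let $z$ be a point of $P$ farthest from some point $g$. Suppose that $|z-g|\le R$ and $0<\delta\le\Delta\le R$, and that all feasible bases with apex within distance $\delta$ of $z$ yield $\delta$-cuts. Then at most $T_n$ cuts, each at such a basis of the current polytope, remove at least the fraction*

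$$\big(\delta^2/(R\Delta)\big)^d(\log N)^{-O(1)}$$

*of the volume of $P$.*

*Proof.* Let $\Gamma=\max\{1,\Gamma_d(2),2R_d\}$ and $\theta=\delta^2/(2\Gamma^2R\Delta)$. Let $c$ be the centroid of $P$. The point $o=z+\theta(c-z)$ is a centre of the flat $L=\operatorname{aff}P$. If $o\pm u\in P$, the parallelogram law gives

$$|u|^2\le|z-g|^2-|o-g|^2\le2R\theta\Delta.$$

Thus $\operatorname{rad}(o)\le\delta/\Gamma$. Run $\mathrm{CUT}(L,o,\emptyset)$. Each apex selected is within $\theta\Delta+R_d\delta/\Gamma\le\delta$ of $z$, so it yields a $\delta$-cut.

By Minkowski's inclusion $-(P-c)\subseteq d(P-c)$, the unit ball of $\|\cdot\|_o$ contains $(\theta/d)(P-c)$. Take $w$ as in Proposition 3(c). The ball of radius $3/4$ about $w$ lies in $P$, and the cut violated at $w$ removes at least half of it. The fraction removed is at least $\frac12(3\theta/(4d))^d$. ∎

In the two theorems, $P\subset R^n$ is a polytope of positive dimension and diameter at most $\Delta$, given by $N_0$ constraints. We denote by $P_k$ the polytope after $k$ cuts.

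**THEOREM 1.** *Let $C$ be a closed convex set with $P\not\subseteq C$, and let $Q=\operatorname{conv}(P\setminus\operatorname{int}C)$. Feasible bases can be selected, one at a time, so that Tuy's cuts for $C$ make $P_k$ converge to $Q$ in the Hausdorff distance.*

*More precisely, let $0<\varepsilon\le\Delta$. Choose $\delta\in(0,\varepsilon/4]$ such that $w+\delta\mathbb B\subseteq C$ for every $w\in P$ at distance at least $\varepsilon/4$ from $Q$. Choose $\mu\in(0,1]$ such that $Q$ contains a translate of $\mu P$. Then $P_k\subseteq Q+\varepsilon\mathbb B$ is achieved with*

$$k\le\Lambda\big(\log(2N_0\Lambda)\big)^{O(1)},\qquad\Lambda=(\Delta/\delta)^{3n}\big(1+\log(1/\mu)\big).$$

*Proof.* The number $\delta$ exists because the points in question form a compact subset of $\operatorname{int}C$. The number $\mu$ exists because $P\setminus C$ is nonempty and relatively open in $P$. The cuts are valid, so $Q\subseteq P_k$ for all $k$.

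Suppose some $y\in P_k$ is at distance more than $\varepsilon$ from $Q$. Let $y'$ be its nearest point in $Q$, and put

$$b=\Delta^2/\varepsilon,\qquad g=y'-b\,\frac{y-y'}{|y-y'|}.$$

Every point of $Q$ is within $\sqrt{b^2+\Delta^2}\le b+\varepsilon/2$ of $g$, while $|y-g|>b+\varepsilon$. So a point $z$ of $P_k$ farthest from $g$ is at distance at least $\varepsilon/2$ from $Q$. Proposition 4 applies with $R=2\Delta^2/\varepsilon$. It removes at least the fraction $(\delta/\Delta)^{3n}(\log N)^{-O(1)}$ of the volume of $P_k$.

That volume never falls below $\mu^n$ times the volume of $P$. The process therefore ends after $\Lambda(\log N)^{O(1)}$ cuts. If $N$ is a sufficiently large constant multiple of $(N_0\Lambda)^2$, the number of constraints stays below $N-T_n$, as required. Applying this successively with $\varepsilon=\Delta/2,\Delta/4,\dots$ gives convergence. ∎

In particular, the minima of a linear function over $P_k$ converge to its minimum over $P\setminus\operatorname{int}C$.

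We turn to the maximization of a closed convex function $f:R^n\to R\cup\{+\infty\}$ over $P$. Let $\bar f$ be the best value at the apexes selected so far, the current one included. Each cut is Tuy's cut for $C=\{f\le\bar f+\varepsilon\}$.

**THEOREM 2.** *Let $\varepsilon>0$ and $0<\delta\le\Delta$. Suppose that $f$ is finite on $P+\delta\mathbb B$ and has Lipschitz constant at most $\varepsilon/\delta$ there. Feasible bases can be selected so that, after at most*

$$(\Delta/\delta)^{2n}\big(\log(2N_0\Delta/\delta)\big)^{O(1)}$$

*cuts, $P_k$ contains no translate of $(\delta/\Delta)P$. When this happens, $\max_Pf\le\bar f+2\varepsilon$.*

*Proof.* Every cut is a $\delta$-cut. Put $\mu=\delta/\Delta$. While $P_k$ contains a translate of $\mu P$, apply Proposition 4 with any $g\in P_k$ and $R=\Delta$. The count follows as in Theorem 1.

Suppose $f(w^*)>\bar f+2\varepsilon$ for some $w^*\in P$. Then $f>\bar f+\varepsilon$ on $w^*+\mu(P-w^*)$. This subset of $P$ misses every set $C$ used so far, so it is still contained in $P_k$. ∎

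The stopping test is a linear feasibility problem in the translation vector. Its right-hand sides require one linear program over $P$ for each constraint.

Finally, we return to the bilevel program. Under [A], there is $K^*$ such that, for $K\ge K^*$, the penalized objective in (1) attains its maximum over $Z\times W$ at a vertex, and an optimal vertex yields a solution of the bilevel program [4, Theorems 6 and 7].

**COROLLARY 1.** *Assume [A] and let $K\ge K^*$. Let $W'\subseteq W$ be a polytope containing the vertices of $W$, and suppose $\Theta(\cdot,K)$ is finite on a neighbourhood of $W'$. For sufficiently small $\varepsilon>0$, finitely many of Tuy's cuts on $W'$, followed by two linear programs, solve the bilevel program exactly.*

*Proof.* Take $2\varepsilon$ smaller than every positive difference between values of the penalized objective at vertices of $Z\times W$. A convex function that is finite near a compact set is Lipschitz near it. So Theorem 2, or direct evaluation if $W'$ is a point, gives $\bar w\in W'$ with $\Theta(\bar w,K)$ within $2\varepsilon$ of the maximum.

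Find an optimal vertex of $Z$ for $\bar w$. Then find an optimal vertex of $W$ for that vertex of $Z$. The objective does not decrease, so the resulting vertex of $Z\times W$ is optimal. ∎

The finiteness hypothesis holds if $Z$ is compact. It also holds, with $W'=W$, if $W$ is compact and the maximizers in [A] form a bounded set. In that case $ax+by$ decreases strictly along each extreme ray of $Z$. So does the penalized objective for $w\in W$, and hence for $w$ near $W$.

## 6. Conclusions

We showed that the choice of the next feasible basis is enough to make Tuy's cuts effective in every dimension. They converge to the convex hull for a strictly feasible reverse convex constraint over a polytope. They also give a finite $\varepsilon$-method for Lipschitz convex maximization over a polytope.

The bounds count cuts in exact arithmetic, and their exponents grow quickly with $n$, so we make no claim of practical efficiency. The vertices selected need not be local optima. Our measure of progress is volume, which allows the polytopes to flatten towards a set of lower dimension when no open part of $P$ is protected from the cuts. This is the reason for strict feasibility in Theorem 1 and for the stopping test in Theorem 2. We have not settled whether, in every dimension, some selection always empties a polytope contained in $\operatorname{int}C$.
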